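\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Drift estimation for fractional stochastic heat equations: Berry-Ess\'een bounds by Brownian scaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} This work gives a short proof of the Wasserstein bound of Douissi and Alshahrani for the maximum likelihood estimator (MLE) of the drift of a fractional stochastic heat equation, when $N$ Fourier modes are observed on $[0,T]$. Multiplying the drift by a constant amounts to multiplying $T$ by that constant, and differentiating this fact yields Stein's identity with an explicit error. No Wiener chaos, cumulant or fourth moment theorem is needed. The resulting bound holds for all $N\geq1$ and $T>0$. It implies the earlier one for $T$ bounded away from zero and, more generally, on every set of pairs $(N,T)$ where the earlier one is true. We also show that some restriction on small $T$ is necessary.

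\section{Introduction}

We are concerned with the estimation of the parameter $\theta>0$ in the fractional stochastic heat equation
\begin{equation}\label{SPDE}
\left\{
\begin{array}{l}
dY_\theta(t,x)=-\theta(-\Delta)^{\alpha}Y_\theta(t,x)\,dt+\sum\limits_{n\geq1}\delta_n^{-\gamma}e_n(x)\,dw_n(t),\quad t\geq0,\ x\in G,\\[2mm]
Y_\theta(0,x)=0,\quad x\in G.
\end{array}
\right.
\end{equation}
Here $\alpha>0$, $\gamma\geq0$, the domain $G\subset\mathbb{R}^d$ is smooth and bounded, and the $w_n$ are independent standard Brownian motions. The $e_n$ form an orthonormal basis of Dirichlet eigenfunctions, with $-\Delta e_n=\delta_n^2e_n$ and $0<\delta_1\leq\delta_2\leq\ldots$ By Weyl's law \cite{Sh},
\begin{equation}\label{weyl}
\delta_n^2\,n^{-2/d}\longrightarrow\bar\sigma\in(0,+\infty)\quad\text{as }n\to+\infty .
\end{equation}
The notation and the zero initial condition are those of \cite[Section 3]{DA}. If $\theta_0$ is the true parameter, the Fourier modes of the solution satisfy
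\begin{equation}\label{OU}
dy_n(t)=-\theta_0\delta_n^{2\alpha}y_n(t)\,dt+\delta_n^{-\gamma}dw_n(t),\qquad y_n(0)=0,
\end{equation}
and only these equations will be used. The MLE based on $y_1,\ldots,y_N$ over $[0,T]$ and its usual normalization are
\begin{equation}\label{MLE}
\hat\theta_{T,N}:=-\frac{\sum_{n=1}^N\delta_n^{2\alpha+2\gamma}\int_0^Ty_n(t)\,dy_n(t)}{\sum_{n=1}^N\delta_n^{4\alpha+2\gamma}\int_0^Ty_n^2(t)\,dt},
\qquad
\psi_{T,N}:=\frac{T}{2\theta_0}\sum_{n=1}^N\delta_n^{2\alpha}.
\end{equation}
The expectation of the denominator of $\hat\theta_{T,N}$ is the Fisher information, denoted by $\mathcal{I}_{T,N}$.

Asymptotic normality as $N,T\to+\infty$ is proved in \cite{CDK}, which also reviews the cases where $N$ or $T$ is fixed. For related equations, Kolmogorov bounds can be found in \cite{MP,KP} and Wasserstein bounds in \cite{EAA}. The closest work is that of Douissi and Alshahrani. Their main result \cite[Theorem 2]{DA} states that, for $Z\sim\mathcal{N}(0,1)$ and a constant $K$ independent of $N$ and $T$,
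\begin{equation}\label{DAbound}
D_{N,T}:=d_W\left(\sqrt{\psi_{T,N}}\,(\theta_0-\hat\theta_{T,N}),Z\right)\leq K\,b_{N,T},
\qquad
b_{N,T}:=\frac1{\sqrt T}\times
\begin{cases}
N^{-\frac{2\alpha}{d}}&\text{if }2\alpha<d,\\
N^{-1}&\text{if }2\alpha=d,\\
N^{-\frac\alpha d-\frac12}&\text{if }2\alpha>d.
\end{cases}
\end{equation}
Their proof expands the numerator and the denominator of the error in Wiener chaos, estimates the third and fourth cumulants of the numerator, and applies hypercontractivity and the optimal fourth moment theorem \cite{NP}. For the negative moments of the denominator it refers to the arguments of \cite[Lemma 1]{EAA}.

Our purpose is to do without these tools. The numerator is handled by differentiating one scaling identity, formula \eqref{scaling} below. The variance of the denominator is bounded by the sign of a covariance, and its negative moments by comparison with a chi-square variable.

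Several ideas are borrowed. Changing the drift of an Ornstein-Uhlenbeck process by Girsanov's theorem is classical, see for instance \cite[Appendix B]{BR}. Differentiating a Girsanov density to integrate by parts goes back to Bismut \cite{Bi}, and combining integration by parts with Stein's equation is the principle of \cite{NP-book}. Normalization by the Fisher information appears in \cite{CDK}. We pass from the numerator to the ratio by H\"older's inequality as in \cite{DA}, whose appendix also cuts $[0,T]$ into blocks. We have not found \eqref{scaling} used for normal approximation elsewhere.

The paper is organized as follows. Section 2 states the textbook facts that we use.

In Section 3, we prove a bound valid for all $N\geq1$ and $T>0$, see Theorem \ref{main-thm}. For any $T_0>0$ it gives \eqref{DAbound} for all $N\geq1$ and $T\geq T_0$, and it improves the joint rate when $2\alpha<d$. The negative moment estimate is proved in the Appendix.

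Section 4 is not needed for this proof. In \cite{DA}, \eqref{DAbound} is stated with one constant for all $N\geq 1$ and all $T>0$. We show that in this form it is false, since it fails along $T=N^{-2\alpha/d}$, and that Theorem \ref{main-thm} yields it on every set of pairs $(N,T)$ where it holds. The discretized estimator, which is the subject of a separate theorem in \cite{DA}, is not considered here.

\section{Elements of stochastic calculus and Stein's method}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $d_W(U,V):=\sup|\E h(U)-\E h(V)|$, the supremum being over $1$-Lipschitz functions $h$. In particular $d_W(U,V)\leq\E|U-V|$. The letter $C$ denotes absolute constants. The letter $K$ denotes constants depending only on $\alpha$, $d$, $\theta_0$ and $G$; as in \cite{DA}, the domain enters through \eqref{weyl}.

\medskip\noindent\textbf{Stein's lemma} \cite[Lemma 2.4]{CGS}. If $h$ is $1$-Lipschitz, there is a function $f\in C^1(\mathbb{R})$ with Lipschitz derivative such that
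\begin{equation}\label{stein}
f'(x)-xf(x)=h(x)-\E h(Z),\qquad \|f\|_\infty\leq2,\quad\|f'\|_\infty\leq1,\quad\|f''\|_\infty\leq2 .
\end{equation}

For the next two facts, let $u_1,\ldots,u_N$ be continuous adapted processes, $M_t=\sum_n\int_0^tu_n\,dw_n$ and $Q_t=\sum_n\int_0^tu_n^2(\tau)\,d\tau$.

\medskip\noindent\textbf{Girsanov's theorem} \cite[Chapter VIII, \S1]{RY}. Let $\eps\in\mathbb{R}$. If the local martingale $L_t=\exp(-\eps M_t-\eps^2Q_t/2)$ is bounded by a constant on $[0,T]$, then $L_T\cdot\PP$ is a probability under which the processes $w_n(t)+\eps\int_0^tu_n(\tau)\,d\tau$, $t\leq T$, are independent standard Brownian motions.

\medskip\noindent\textbf{The Burkholder-Davis-Gundy inequality} \cite[Chapter IV, \S4]{RY}. We have $\E M_T^4\leq C\,\E Q_T^2$.

\medskip
Finally, a centered Gaussian pair $(U,V)$ satisfies
\begin{equation}\label{gauss}
\Cov(U^2,V^2)=2\,(\E[UV])^2\geq0,\qquad\|U^2\|_2=\sqrt3\,\E U^2 .
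\end{equation}

\section{Berry-Ess\'een bounds for the MLE: all values of $N$ and $T$}

Set $a_n:=\theta_0\delta_n^{2\alpha}$ and $v_n:=\delta_n^\gamma y_n$. By \eqref{OU}, the $v_n$ are independent centered Gaussian processes with
\begin{equation}\label{v}
dv_n(t)=-a_nv_n(t)\,dt+dw_n(t),\qquad v_n(0)=0,
\end{equation}
and $\E v_n^2(t)=(1-e^{-2a_nt})/(2a_n)$. For $t\geq0$, define
\[
M_t:=\sum_{n=1}^Na_n\int_0^tv_n\,dw_n,\qquad
Q_t:=\sum_{n=1}^Na_n^2\int_0^tv_n^2(\tau)\,d\tau,\qquad
m(t):=\E Q_t=\E M_t^2 .
\]
We write $M$, $Q$, $m$ for their values at $t=T$, and put $x_n:=a_nT$ and $s:=\frac12\sum_{n=1}^Nx_n$. Then \eqref{MLE} gives
\begin{equation}\label{error}
\theta_0-\hat\theta_{T,N}=\theta_0\frac MQ,\qquad m=\theta_0^2\,\mathcal{I}_{T,N},\qquad s=\theta_0^2\,\psi_{T,N}.
\end{equation}
The contribution of the $n$-th mode to $m$ is $m_n:=(2x_n-1+e^{-2x_n})/4$. For $x>0$ we have $\frac{1-x}{1+x}\leq e^{-2x}\leq\frac1{1+2x}$, the first inequality being $\tanh x\leq x$. Hence
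\begin{equation}\label{mn}
\frac{x_n^2}{2+2x_n}\leq m_n\leq\frac{x_n^2}{1+2x_n}.
\end{equation}
Lastly, It\^o's formula for $v_n^2$ yields
\begin{equation}\label{ito}
M_t=Q_t+R_t-\frac t2\sum_{n=1}^Na_n,\qquad\text{where }R_t:=\frac12\sum_{n=1}^Na_nv_n^2(t).
\end{equation}

\begin{theorem}\label{main-thm}
Let $\alpha>0$, $\theta_0>0$, $\gamma\geq0$ and $d\geq1$. For every $N\geq1$ and every $T>0$,
\begin{equation}\label{fisher}
d_W\left(\sqrt{\mathcal{I}_{T,N}}\,(\theta_0-\hat\theta_{T,N}),Z\right)\leq\frac{C}{\theta_0\sqrt{\mathcal{I}_{T,N}}}
\end{equation}
and
\begin{equation}\label{main}
D_{N,T}\leq K\left(\frac1{\sqrt T\,N^{\frac\alpha d+\frac12}}+\rho_{N,T}\right),
\qquad
\rho_{N,T}:=\min\left(\frac1{TN^{\frac{2\alpha}d}},\frac1{\sqrt T\,N^{\frac\alpha d}}\right).
\end{equation}
In particular, $D_{N,T}\leq K(1+T_0^{-1/2})\,b_{N,T}$ whenever $N\geq1$ and $T\geq T_0>0$. Moreover, as $N,T\to+\infty$,
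\begin{equation}\label{clt}
\sqrt T\,N^{\frac\alpha d+\frac12}\left(\theta_0-\hat\theta_{T,N}\right)\overset{law}{\longrightarrow}\mathcal{N}\left(0,\frac{(4\alpha/d+2)\theta_0}{\bar\sigma^\alpha}\right).
\end{equation}
\end{theorem}

The proof uses the two lemmas below and Lemma \ref{negative} of the Appendix.

\begin{lemma}\label{moments}
We have $\|Q-m\|_2\leq\sqrt m$ and $\|M\|_4\leq C\sqrt m$.
\end{lemma}
\begin{proof}
Both $Q$ and $R_T$ are positive combinations of squares of jointly Gaussian centered variables, so $\Cov(Q,R_T)\geq0$ by \eqref{gauss}. Thus, by \eqref{ito},
\[
\Var Q\leq\Var(Q+R_T)=\Var M=m .
\]
Minkowski's inequality and \eqref{gauss} give $\|Q\|_2\leq\sqrt3\,m$, and the second claim follows from the Burkholder-Davis-Gundy inequality.
\end{proof}

\begin{lemma}\label{ibp}
Let $g\in C^1(\mathbb{R})$ be bounded, with $g'$ bounded and Lipschitz. Then
\[
\left|\E\left[(M+Q)g'(M)-Mg(M)\right]\right|\leq m\,\|g''\|_\infty .
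\]
\end{lemma}
\begin{proof}
Let $0\leq\eps\leq1$ and $c:=1+\eps$. By \eqref{ito}, $M_t\geq-s$ on $[0,T]$, so $L_t:=\exp(-\eps M_t-\eps^2Q_t/2)\leq e^{s}$ there. Under $L_T\cdot\PP$, the processes $B_n(t):=w_n(t)+\eps a_n\int_0^tv_n(\tau)\,d\tau$ are therefore independent Brownian motions, and $dv_n=-ca_nv_n\,dt+dB_n$.

We remove the factor $c$ by scaling. For $t\leq cT$, put $\tilde v_n(t):=\sqrt c\,v_n(t/c)$ and $\tilde w_n(t):=\sqrt c\,B_n(t/c)$. Under $L_T\cdot\PP$, the $\tilde w_n$ are independent Brownian motions and $(\tilde v_n,\tilde w_n)$ solves \eqref{v}. Hence the variable
\[
\sum_{n=1}^Na_n\int_0^{cT}\tilde v_n\,d\tilde w_n=c\sum_{n=1}^Na_n\int_0^Tv_n\,dB_n=c\,(M+\eps Q)
\]
has under $L_T\cdot\PP$ the law that $M_{cT}$ has under $\PP$. That is,
\begin{equation}\label{scaling}
\E\left[e^{-\eps M-\eps^2Q/2}\,g\big((1+\eps)(M+\eps Q)\big)\right]=\E\,g\big(M_{(1+\eps)T}\big).
\end{equation}

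On the left, the $\eps$-derivative of the integrand is dominated by $e^s(\|g\|_\infty+\|g'\|_\infty)(|M|+3Q)$, which is integrable. So the right derivative of \eqref{scaling} at $\eps=0$ exists and equals $\E[(M+Q)g'(M)-Mg(M)]$.

On the right, Taylor's formula and the martingale property give
\[
|\E g(M_{cT})-\E g(M_T)|\leq\tfrac12\|g''\|_\infty\,\E(M_{cT}-M_T)^2=\tfrac12\|g''\|_\infty\,\big(m(cT)-m\big).
\]
The function $m'(t)=\frac12\sum_na_n(1-e^{-2a_nt})$ is concave and vanishes at $0$. Hence $m'(ct)\leq c\,m'(t)$, and $m(cT)\leq c^2m$ by integration. The last display is thus at most $(\eps+\eps^2/2)\,m\|g''\|_\infty$. Dividing by $\eps$ and letting $\eps\downarrow0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-thm}]
Put $W:=M/\sqrt m$ and $X:=\sqrt m\,M/Q$. By \eqref{error}, $X$ is the variable in \eqref{fisher}.

Let $h$ and $f$ be as in \eqref{stein}. Lemma \ref{ibp}, applied to $g(x)=f(x/\sqrt m)$ and divided by $\sqrt m$, reads
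\[
\left|\E\left[\frac{M+Q}m\,f'(W)-Wf(W)\right]\right|\leq\frac2{\sqrt m}.
\]
Together with Lemma \ref{moments}, this gives
\[
|\E h(W)-\E h(Z)|=\left|\E[f'(W)-Wf(W)]\right|\leq\frac2{\sqrt m}+\frac{\E|M|+\E|Q-m|}m\leq\frac4{\sqrt m}.
\]
Next, $\|X\|_2\leq\|W\|_4\,\|m/Q\|_4\leq C$ by Lemmas \ref{moments} and \ref{negative}. Since $X-W=X(1-Q/m)$,
\[
d_W(X,Z)\leq d_W(W,Z)+\|X\|_2\,\|1-Q/m\|_2\leq\frac C{\sqrt m},
\]
which is \eqref{fisher}.

It remains to change the normalization. By \eqref{error}, $D_{N,T}=d_W(rX,Z)$ with $r:=\sqrt{s/m}$. By \eqref{mn} we have $m\leq s$ and, using the Cauchy-Schwarz inequality,
\[
s^2\leq m\sum_{n=1}^N\frac{x_n^2}{4m_n}\leq m\left(s+\frac N2\right).
\]
Thus $1\leq r^2\leq1+N/(2s)$. Now \eqref{weyl} implies $s\geq TN^{\frac{2\alpha}d+1}/K$, and $\sqrt{1+u}-1\leq\min(u,\sqrt u)$ for $u\geq0$. Therefore $0\leq r-1\leq K\rho_{N,T}$. Moreover,
\[
D_{N,T}\leq d_W(X,Z)+(r-1)\,\E|X|\leq C\left(\frac1{\sqrt s}+r-1\right).
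\]
Indeed, if $r\leq2$ we use \eqref{fisher} and $m\geq s/4$, while if $r>2$ we use $d_W(X,Z)\leq\E|X|+\E|Z|\leq C$. This proves \eqref{main}.

The first term in the parentheses of \eqref{main} is at most $b_{N,T}$, and the second is at most $T^{-1/2}b_{N,T}$. This gives the bound for $T\geq T_0$. Finally, as $N,T\to+\infty$ we have $D_{N,T}\to0$, and \eqref{weyl} gives $\psi_{T,N}/(TN^{\frac{2\alpha}d+1})\to\bar\sigma^\alpha/((4\alpha/d+2)\theta_0)$. The limit \eqref{clt} follows.
\end{proof}

The three usual regimes can be read off \eqref{main}.

\begin{corollary}
Under the assumptions of Theorem \ref{main-thm}, the following hold.
\begin{itemize}
\item If $T>0$ is fixed and $N\to+\infty$, then $D_{N,T}=O\big(N^{-\min(\frac{2\alpha}d,\frac\alpha d+\frac12)}\big)$.
\item If $N\geq1$ is fixed and $T\to+\infty$, then $D_{N,T}=O(T^{-1/2})$.
\item If $N,T\to+\infty$, then $D_{N,T}=O(b_{N,T})$, and $D_{N,T}=o(b_{N,T})$ when $2\alpha<d$.
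\end{itemize}
\end{corollary}

\begin{example}
For the heat equation on an interval, $\alpha=d=1$ and $\rho_{N,T}\leq T^{-1}N^{-2}$. Hence
\[
D_{N,T}\leq\frac K{\sqrt T\,N^{3/2}}\qquad\text{as soon as }TN\geq1 .
\]
\end{example}

\section{Small time horizons}

We now check that the term $\rho_{N,T}$ in \eqref{main} cannot be reduced. This determines where \eqref{DAbound} holds.

\begin{proposition}\label{sharp}
For every $N\geq1$ and $T>0$,
\begin{equation}\label{lower}
\rho_{N,T}\leq K\left(D_{N,T}+\frac1{\sqrt T\,N^{\frac\alpha d+\frac12}}\right).
\end{equation}
Consequently, if \eqref{DAbound} holds with a single constant on some set of pairs $(N,T)$, then the right-hand side of \eqref{main} is at most a constant times $b_{N,T}$ on that set. Moreover, for all $\alpha$, $d$, $\theta_0$ and $G$, no single constant works on the set $\{(N,N^{-2\alpha/d}):N\geq1\}$.
\end{proposition}
\begin{proof}
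We keep the notation $W$, $X$, $r$. Since $W^2=|X|^{2/7}(Q/m)^{2/7}|W|^{12/7}$ and $\E Q=m$, H\"older's inequality gives
\[
1=\E W^2\leq(\E|X|)^{2/7}(\E W^4)^{3/7}.
\]
By Lemma \ref{moments}, $\E|X|\geq\kappa$ for an absolute constant $\kappa>0$. The test function $h(x)=|x|$ shows that $D_{N,T}\geq r\,\E|X|-\E|Z|$. If $r\geq2/\kappa$, this is at least $\kappa r/2$. If $r<2/\kappa$, then $m\geq\kappa^2s/4$, and \eqref{fisher} gives
\[
D_{N,T}\geq\kappa(r-1)-d_W(X,Z)\geq\kappa(r-1)-C/\sqrt s .
\]
In both cases $r-1\leq C(D_{N,T}+s^{-1/2})$.

On the other hand, \eqref{mn} and $x_n\leq x_N$ give $x_n/2\geq m_n\big(1+\frac1{2x_N}\big)$. Summing over $n$, we get $r^2\geq1+\frac1{2x_N}$. Since $x_N\leq KTN^{2\alpha/d}$ and $\sqrt{1+u}-1\geq\frac13\min(u,\sqrt u)$, it follows that $\rho_{N,T}\leq K(r-1)$. This proves \eqref{lower}.

The second assertion follows from \eqref{lower} and $T^{-1/2}N^{-\frac\alpha d-\frac12}\leq b_{N,T}$. For the third, if $T=N^{-2\alpha/d}$ then $\rho_{N,T}=1$, whereas $b_{N,T}=N^{-\min(\frac\alpha d,\frac12)}\to0$.
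\end{proof}

\section{Appendix}

\begin{lemma}\label{negative}
For every $N\geq1$ and $T>0$, we have $\|m/Q\|_4\leq C$.
\end{lemma}
\begin{proof}
Let $q_n:=a_n^2\int_0^Tv_n^2(t)\,dt$, so that $Q=\sum_nq_n$ and $\E q_n=m_n$. By convexity of $u\mapsto1/u$,
\[
\frac mQ=\left(\sum_{n=1}^N\frac{m_n}m\cdot\frac{q_n}{m_n}\right)^{-1}\leq\sum_{n=1}^N\frac{m_n}m\cdot\frac{m_n}{q_n}.
\]
The weights $m_n/m$ sum to $1$, so it suffices to bound $\|m_n/q_n\|_4$ for a fixed $n$.

Let $k:=9+\lfloor x_n\rfloor$, cut $[0,T]$ into $k$ intervals $J_1,\ldots,J_k$ of equal length, and put $\varphi(t):=\sqrt{2k/T}\,\sin(\pi kt/T)$. This function vanishes at the ends of each $J_j$ and has norm $1$ in $L^2(J_j)$. The variables $\xi_j:=\int_{J_j}\varphi\,dw_n$ are thus independent and standard normal. By \eqref{v} and integration by parts,
\[
\xi_j=\int_{J_j}(a_n\varphi-\varphi')\,v_n\,dt,
\qquad\text{where}\quad
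\|a_n\varphi-\varphi'\|_{L^2(J_j)}\leq a_n+\frac{\pi k}T\leq\frac{5k}{x_n}\,a_n ,
\]
because $k\geq x_n$. Applying the Cauchy-Schwarz inequality and summing over $j$, we obtain
\[
\chi_k^2:=\sum_{j=1}^k\xi_j^2\leq\frac{25k^2}{x_n^2}\,q_n .
\]
Since $k\geq9$, we have $\E[(\chi_k^2)^{-4}]=\big((k-2)(k-4)(k-6)(k-8)\big)^{-1}\leq(9/k)^4$. Hence, by \eqref{mn},
\[
\left\|\frac{m_n}{q_n}\right\|_4\leq\frac{225\,k\,m_n}{x_n^2}\leq225\,\frac{9+x_n}{1+2x_n}\leq2025 ,
\]
which completes the proof.
\end{proof}

\end{document}
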